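# ADDITIVE UTILITY PENALTIES WITHOUT INDEPENDENCE IN STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the joint penalty in the dual of a certainty equivalent program equals the sum of the penalties of the single constraints. The coefficient vector is nonnegative, integrable, non-degenerate and of dimension at least two. For a HARA utility such a vector exists if and only if the slope of the risk tolerance is at most one. For the utility $\log(1+t)$ we find all of them: they are generalized arcsine vectors with an atom at the origin. Power utilities with a negative exponent have further solutions, and we determine exactly which means and maxima their bounded solutions can have.

**KEY WORDS:** Stochastic Linear Programming, Certainty Equivalent, Additive Penalty, Generalized Arcsine Laws

## 1. INTRODUCTION

Let $c$ be a random vector in $R^n$ and $u$ a utility function. Ben-Tal and Teboulle [3] treat a linear program with objective $c^tx$ by solving

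$$\text{(CE-P)}\qquad \sup\{V(x): Ax\le b,\ x\ge0\},\qquad V(x)=u^{-1}Eu(c^tx).$$

Its Lagrangian dual is

$$\text{(CE-D)}\qquad \inf_{y\ge0}\{b^ty+P(A^ty)\},\qquad P(s)=\sup_{x\ge0}\{V(x)-s^tx\}.$$

The *u-penalty* $P$ charges for violating the stochastic constraints $A^ty\ge c$. For computation they recommend a surrogate with one penalty per constraint:

$$\text{(P)}\qquad \inf_{y\ge0}\Big\{b^ty+\sum_{k=1}^nP^k(A_k^ty)\Big\},\qquad P^k(s_k)=\sup_{x\ge0}\{v_k(x)-s_kx\},$$

where $v_k(x)=u^{-1}Eu(xc_k)$. (They also allow an affine change of each $c_k$, which we take to be the identity.)

Call $c$ *additive for $u$* if $P(s)=\sum_kP^k(s_k)$ for all $s$. The surrogate is then the exact dual for every $A$ and $b$. Theorem 4.1 of [3] gives one such case: exponential utility with independent coefficients. Our question is whether there are others.

The known characterizations suggest that there are not. Only linear and exponential utilities have a certainty equivalent that is additive over all independent risks (see [1], [5]), and this theory has been extended well beyond expected utility [10], [17]. These results, however, quantify over all independent risks. A program comes with one vector $c$, whose coordinates may be dependent. This case does not seem to have been studied.

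For $n\ge2$ and nonnegative, integrable, non-degenerate $c$ we prove the following.

(i) If the risk tolerance is concave and a single independent vector is additive, the utility is exponential. If the risk tolerance is concave with limiting slope above one, no vector is additive.

(ii) Every HARA utility whose risk tolerance has slope in $(0,1]$ has bounded, dependent additive vectors in every dimension.

(iii) For $u(t)=\log(1+t)$, the additive vectors are exactly those of an explicit family built from stable laws. This is the main result.

(iv) For $u(t)=-(1+t)^{-\theta}$, $\theta>0$, there are additive vectors outside that family. For these utilities and the logarithm, a bounded additive vector with means $\mu_k>0$ and maxima $\bar c_k$ exists if and only if $\sum_k\mu_k/\bar c_k<1$.

The family in (ii) comes from the generalized arcsine laws of [2], [9], and its additivity is a short consequence of an identity of Tsilevich [15]. The main work is the converse in (iii). The nearest earlier converse we know is Kerov's characterization of the two-parameter partitions (see [6, Corollary 4]), which starts from an exchangeable random partition. Here no such structure is assumed. We do not list all solutions for $\theta>0$, and we do not treat coefficients of both signs.

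Section 2 proves (i) and section 3 proves (ii). The logarithmic utility is settled in section 4, and power utilities are studied in section 5.

## 2. TWO OBSTRUCTIONS TO ADDITIVITY

The following assumptions hold throughout.

(a) $n\ge2$, $c\ge0$, and $\mu=Ec$ is finite.

(b) $c$ is non-degenerate: $\xi^tc$ is non-constant for every $\xi\ne0$.

(c) $u\in C^2[0,\infty)$, $u'>0$ and $u''<0$.

Write $C(Y)=u^{-1}Eu(Y)$ and $r=-u''/u'$. As in [3], $u$ is a *CRT-utility* if its risk tolerance $1/r$ is concave. Then $V$ is concave ([3, Theorem 2.1]; compare [7, §3.16]), so it is recovered from $P$ by conjugacy. Hence for a CRT-utility, $c$ is additive if and only if

$$V(x)=\sum_{k=1}^nv_k(x_k)\qquad\text{for all }x\ge0.\tag{2.1}$$

For any utility, (2.1) implies additivity.

The HARA utilities are those with $1/r$ affine. Apart from the exponential, and up to the unit of wealth, they are the functions $u_\theta$ with

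$$u_\theta'(t)=(1+t)^{-\theta-1},\qquad\theta>-1.$$

The slope of $1/r$ is $1/(1+\theta)$, and $u_0(t)=\log(1+t)$. For these utilities, $c\ge0$ is necessary for $V$ to be defined on the whole orthant, and

$$1+V(x)=\big(E(1+c^tx)^{-\theta}\big)^{-1/\theta},$$

read as a geometric mean when $\theta=0$.

**Theorem 2.1.** *Let $u$ be a CRT-utility and let $c_1,\dots,c_n$ be independent. Then $P(s)\ge\sum_kP^k(s_k)$, and $c$ is additive if and only if $u$ is exponential.*

**Proof:** We use Pratt's comparison argument [13]. A positive concave function on $[0,\infty)$ is nondecreasing, so $r$ is nonincreasing. For $w\ge0$ write $u(w+t)=\psi_w(u(t))$. Then $\psi_w'(u(t))=u'(w+t)/u'(t)$ has logarithmic derivative $r(t)-r(w+t)\ge0$, so $\psi_w$ is convex. For independent $Y,Z\ge0$, two applications of Jensen's inequality give

$$Eu(Y+Z)\ge Eu(Y+C(Z))\ge u(C(Y)+C(Z)).$$

Induction gives $V\ge\sum_kv_k$, and the first claim follows.

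Suppose (2.1) holds. Take $Y=xc_1$, $Z=c_2$ and $w=C(c_2)>0$. Equality in the second step makes $\psi_w$ affine on the interval spanned by $u(Y)$. Thus $r(t)=r(t+w)$ inside the interval spanned by $xc_1$. As $x$ varies, these intervals cover $(0,\infty)$. So $r$ is monotone and periodic, hence constant. The converse is [3, Theorem 4.1]. □

**Theorem 2.2.** *Let $u$ be a CRT-utility with $z=\lim_{t\to\infty}1/(t\,r(t))>1$. Then no vector is additive for $u$.*

**Proof:** The limit $z$ is finite by concavity. Put $u(0)=0$ and $p=1-1/z\in(0,1)$. For $\lambda>0$ we have $u'(\lambda t)/u'(t)\to\lambda^{p-1}$. Also $u(t)\to\infty$, so l'Hôpital's rule gives $u(\lambda t)/u(t)\to\lambda^p$.

Let $Y\ge0$ be integrable. By concavity $u(tY)/u(t)\le\max(1,Y)$, so $Eu(tY)/u(t)\to EY^p$. Comparing $Eu(tY)$ with $u(\lambda t)$ for fixed $\lambda$, we obtain

$$C(tY)/t\to\|Y\|_p=(EY^p)^{1/p}.$$

So (2.1) implies $\|c_1+c_2\|_p=\|c_1\|_p+\|c_2\|_p$. Equality in Minkowski's inequality for $0<p<1$ makes $c_1$ and $c_2$ proportional, contrary to (b). □

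## 3. A FAMILY OF DEPENDENT ADDITIVE VECTORS

We need two known identities. First, let $(D_0,\dots,D_m)$ be Dirichlet with parameters $\beta_0,\dots,\beta_m$ summing to $\theta$. Multiplying it by an independent gamma$(\theta)$ variable gives independent gamma variables, so

$$E\Big(1+\sum_{k=1}^mD_ky_k\Big)^{-\theta}=\prod_{k=1}^m(1+y_k)^{-\beta_k},\qquad y\ge0.\tag{3.1}$$

Second, let $0<\alpha<1$. Let $J_1>J_2>\dots$ be the jumps of an $\alpha$-stable subordinator on $[0,1]$, and let $T$ be their sum. For $\eta\ge0$, the Poisson–Dirichlet law $PD(\alpha,\eta)$ is the law of the weights $p_j=J_j/T$ under the probability with density $T^{-\eta}/ET^{-\eta}$ (see [12]).

Let $Y_j$ be independent copies of an integrable $Y\ge1$, independent of the jumps, and put $\bar Y=\sum_jp_jY_j$. Under the original probability, $\sum_jJ_jY_j$ has the law of $(EY^\alpha)^{1/\alpha}T$. Therefore, for $PD(\alpha,\eta)$ weights,

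$$E\bar Y^{-\eta}=(EY^\alpha)^{-\eta/\alpha}\quad(\eta>0),\qquad E\log\bar Y=\frac1\alpha\log EY^\alpha\quad(\eta=0).\tag{3.2}$$

This is Tsilevich's identity [15]; see also [16, Theorem 10] and [11].

Call a random vector $X\ge0$ *axial* if it is integrable, has almost surely at most one nonzero coordinate, and satisfies $\Pr(X_k>0)>0$ for every $k$.

**Theorem 3.1.** *Let $\theta\ge0$ and $0<\alpha<1$, and let $X$ be axial. Take independently:*

- *weights $(p_j)$ with law $PD(\alpha,\alpha\theta)$;*
- *independent copies $X^{(1)},X^{(2)},\dots$ of $X$;*
- *a variable $B$ which is beta$(\alpha\theta,(1-\alpha)\theta)$ if $\theta>0$, and Bernoulli$(\alpha)$ if $\theta=0$.*

*Then*

$$c=BM,\qquad M=\sum_jp_jX^{(j)},\tag{3.3}$$

*satisfies (a) and (b) and is additive for $u_\theta$, with*

$$v_k(x)=E(1+xX_k)^\alpha-1.\tag{3.4}$$

**Proof:** For $\theta>0$, apply (3.1) and then (3.2) with $Y=1+x^tX$:

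$$E(1+c^tx)^{-\theta}=E(1+M^tx)^{-\alpha\theta}=\big(E(1+x^tX)^\alpha\big)^{-\theta}.$$

For $\theta=0$,

$$E\log(1+c^tx)=\alpha E\log(1+M^tx)=\log E(1+x^tX)^\alpha.$$

In both cases $V(x)=E(1+x^tX)^\alpha-1$. Since $X$ is axial, this is the sum of the functions (3.4).

The mean of $c$ is $\alpha EX$. Suppose $\xi^tc$ is constant for some $\xi\ne0$. Since $B$ is non-constant and independent of $M$, that constant is zero. Then $V$ is constant in the direction $\xi$, which is impossible because every $v_k$ is strictly concave. □

**Corollary 3.1.** *For every $n\ge2$, a HARA utility has an additive vector if and only if the slope of $1/r$ is at most one. The vector can then be taken bounded.*

**Proof:** Use Theorem 2.1 for slope zero, Theorem 3.1 with bounded $X$ for slopes in $(0,1]$, and Theorem 2.2 for slopes above one. □

**Remark 3.1.** Let $X=\bar c_ke_k$ with probability $w_k$, where $e_k$ is the $k$-th unit vector and $\sum_kw_k\le1$, and let $X=0$ otherwise. Then $\mu_k=\alpha w_k\bar c_k$. Maximizing in (3.4) gives, for $0<s<\mu_k$,

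$$P^k(s)=w_k\Big[(1-\alpha)\Big(\frac{s}{\mu_k}\Big)^{-\alpha/(1-\alpha)}+\alpha\frac s{\mu_k}-1\Big].$$

The penalty is zero for $s\ge\mu_k$ and infinite for $s\le0$. So the joint penalty is a one-sided power divergence, in the sense of Cressie and Read [4], between $A^ty$ and $\mu$.

The simplest case can be checked by hand. Consider an inventory problem with two goods, holding costs $h_1,h_2\ge0$, and demand

$$c=B(\cos^2\varphi,\ \sin^2\varphi),$$

where $B$ is a fair coin and $\varphi$ is an independent uniform angle. The classical integral

$$E\log(a_1\cos^2\varphi+a_2\sin^2\varphi)=2\log\frac{\sqrt{a_1}+\sqrt{a_2}}2$$

shows that, for the logarithmic utility,

$$V(x)=\tfrac12\sqrt{1+x_1}+\tfrac12\sqrt{1+x_2}-1,\qquad P(y)=\sum_{k=1}^2\frac{[(1-4y_k)_+]^2}{16y_k}\quad(y>0).$$

Although the demands are dependent, the problem $\min\{h^ty+P(y)\}$ splits, and $y_k=1/(4\sqrt{1+h_k})$ is optimal.

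## 4. THE LOGARITHMIC UTILITY: ALL SOLUTIONS

We now show that for the logarithm the construction (3.3) is the only one. The following lemma is known in substance (compare [8], [14]).

**Lemma 4.1.** *Let $f$ be continuous on $[0,\infty)$ and let $\beta\ge0$. Suppose that $F(\lambda,x)=\lambda^{-\beta}f(x/\lambda)$ is, on $(0,\infty)^2$, the pointwise limit of a sequence of Laplace transforms of positive measures on $[0,\infty)^2$. If $\beta=0$, then $f$ is constant. If $\beta>0$, there is a finite positive measure $\nu$ on $[0,\infty)$ with*

$$f(x)=\int(1+\zeta x)^{-\beta}\,\nu(d\zeta).$$

**Proof:** The measures are uniformly bounded on compact sets, so a subsequence converges vaguely to a positive measure $m$. Boundedness of the transforms at $(\lambda/2,x/2)$ controls their tails at $(\lambda,x)$. Hence

$$F(\lambda,x)=\int e^{-\lambda a-xa'}\,m(da,da').$$

If $\beta=0$, then $f(x/\lambda)$ is nonincreasing in both $x$ and $\lambda$, so $f$ is constant.

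Let $\beta>0$. Letting $x\downarrow0$ gives $\int e^{-\lambda a}dm=f(0)\lambda^{-\beta}$. Thus $m\{a=0\}=0$ and $m\{a\le1\}<\infty$. Homogeneity of $F$ and uniqueness of Laplace transforms give $m(\kappa G)=\kappa^\beta m(G)$ for all $\kappa>0$ and Borel sets $G$. In the coordinates $a$ and $\zeta=a'/a$ this says that

$$m=\Gamma(\beta)^{-1}a^{\beta-1}\,da\ \nu(d\zeta)$$

with $\nu$ finite. Integrating in $a$ gives the result. □

**Theorem 4.1.** *Let $u(t)=\log(1+t)$. A vector $c$ satisfying (a) and (b) is additive if and only if it has the law (3.3), with $\theta=0$, for some $\alpha\in(0,1)$ and some axial $X$. In that case*

$$\alpha=\Pr(c\ne0)=\Pr(c_k>0)\qquad\text{for every }k.$$

**Proof:** Sufficiency is Theorem 3.1. For necessity, assume (2.1).

(i) *Growth of the marginal functions.* Put

$$g_k(t)=1+v_k(t)=\exp E\log(1+tc_k),\qquad\alpha_k=\Pr(c_k>0)>0.$$

By monotone and dominated convergence, as $t\to\infty$,

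$$g_k(t)\to\infty,\qquad\frac{g_k(t/\lambda)}{g_k(t)}\to\lambda^{-\alpha_k},\qquad\frac{\log g_k(t)}{\log t}\to\alpha_k.\tag{4.1}$$

(ii) *Each coordinate constrains the others.* Fix $k\ne l$. By (2.1),

$$E\log(1+xc_k+tc_l)=\log\big(v_k(x)+g_l(t)\big).$$

Differentiate in $x$, replace $(x,t)$ by $(x/\lambda,t/\lambda)$, and multiply by $g_l(t)/\lambda$:

$$g_l(t)\,E\frac{c_k}{\lambda+xc_k+tc_l}=\frac{g_l(t)}{v_k(x/\lambda)+g_l(t/\lambda)}\cdot\frac{v_k'(x/\lambda)}{\lambda}.\tag{4.2}$$

For fixed $t$, the left side is the Laplace transform in $(\lambda,x)$ of a positive measure, because

$$\frac{c_k}{\lambda+xc_k+tc_l}=\int_0^\infty c_ke^{-atc_l}\,e^{-\lambda a-x(ac_k)}\,da.$$

By (4.1), the right side of (4.2) tends to $\lambda^{\alpha_l-1}v_k'(x/\lambda)$ as $t\to\infty$. So Lemma 4.1 applies to $f=v_k'$, with $\beta=1-\alpha_l$.

If $\alpha_l=1$, then $v_k(x)=\mu_kx$. This is equality in Jensen's inequality, so $c_k$ is constant, contrary to (b). Hence $\alpha_l<1$ and

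$$v_k'(x)=\int(1+\zeta x)^{\alpha_l-1}\,\nu_k(d\zeta),\tag{4.3}$$

where $\nu_k$ has total mass $v_k'(0)=\mu_k>0$.

(iii) *The exponents agree.* For $x\ge1$ we have $1+\zeta x\le x(1+\zeta)$. So (4.3) bounds $v_k'(x)$ below by a positive multiple of $x^{\alpha_l-1}$, and (4.1) gives $\alpha_k\ge\alpha_l$. Since $k$ and $l$ were arbitrary, all the $\alpha_k$ equal one number $\alpha\in(0,1)$.

Moreover $\nu_k\{0\}=0$, since otherwise $v_k$ would grow linearly. Define $H_k(d\zeta)=\nu_k(d\zeta)/(\alpha\zeta)$ on $(0,\infty)$. Integrating (4.3) gives

$$v_k(x)=\int\big[(1+\zeta x)^\alpha-1\big]H_k(d\zeta),\qquad\int\zeta\,H_k(d\zeta)=\mu_k/\alpha.\tag{4.4}$$

(iv) *The total mass is at most one.* Let $H=\sum_kH_k$ and $S=\sum_kc_k$. Put

$$g(x)=\exp E\log(1+xS)=1+\sum_kv_k(x).$$

Since $g_1\le g\le\sum_kg_k$, we have $\log g(x)/\log x\to\alpha$. As in (4.1), this limit also equals $\Pr(S>0)$. Therefore

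$$\frac{xg'(x)}{g(x)}=E\frac{xS}{1+xS}\le\alpha.$$

Substituting (4.4),

$$0\le g(x)-\frac{xg'(x)}\alpha=1-\int\big[1-(1+\zeta x)^{\alpha-1}\big]H(d\zeta).$$

Letting $x\to\infty$, monotone convergence gives $H(0,\infty)\le1$.

(v) *Identification of the law.* Let $X$ have law $H_k$ on the $k$-th positive half-axis, with the remaining mass at the origin. Then $X$ is axial. By (4.4) and Theorem 3.1, the vector (3.3) has the same function $V$ as $c$.

It remains to note that $V$ determines the law. For $x\ge0$, differentiating $E\log(1+t\,c^tx)$ in $t$ gives $E(1+t\,c^tx)^{-1}$ for all $t>0$. This Stieltjes transform determines the law of $c^tx$. Hence $V$ determines $Ee^{-c^tx}$ for all $x\ge0$, and so the law of $c$. □

Thus, under the logarithmic utility, additive coefficients vanish together with positive probability and are all positive otherwise. In particular, no vector with a density is additive.

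## 5. POWER UTILITIES: SUPPORT AND FURTHER SOLUTIONS

Under exponential utility every choice of marginals can be made additive, by taking the coordinates independent. For $u_\theta$ there is a sharp restriction. Let $\bar c_k$ denote the essential supremum of $c_k$.

**Theorem 5.1.** *Let $\theta\ge0$. If $c$ is bounded and additive for $u_\theta$, then*

$$\sum_{k=1}^nc_k/\bar c_k\le1\qquad\text{almost surely.}\tag{5.1}$$

*Positive numbers $\mu_k$ and $\bar c_k$ are the means and maxima of a bounded additive vector if and only if $\sum_k\mu_k/\bar c_k<1$.*

**Proof:** (i) Rescale so that every $\bar c_k=1$, and regard $u_\theta$ as defined on $(-1,\infty)$. Let $K$ be the support of $c$, and put

$$\sigma(x)=\max_{\gamma\in K}\gamma^tx,\qquad\Phi(x)=-\sum_kv_k(-x_k).$$

On $(-1,\infty)$ each $v_k$ is analytic with $v_k'>0$. It is concave by Minkowski's inequality, and it is not affine, so it is strictly concave. Hence $\Phi$ is analytic, increasing and strictly convex on $(-\infty,1)^n$. By analytic continuation of (2.1),

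$$-V(-x)=\Phi(x)\qquad\text{on the convex set }\{x\in(-\infty,1)^n:\sigma(x)<1\}.$$

Suppose (5.1) fails, that is, $\sigma(1,\dots,1)>1$. Since $n\ge2$, the set $\Sigma=\{x\in(0,1)^n:\sigma(x)=1\}$ is then uncountable. We shall attach a different atom of $c$ to each of its points.

(ii) Fix $x\in\Sigma$. Put $Y=c^tx$ and $\psi(t)=\Phi(tx)$. For $0\le t<1$, differentiating $Eu_\theta(-tY)=u_\theta(-\psi(t))$ gives

$$E\big[Y(1-tY)^{-\theta-1}\big]=\psi'(t)\,(1-\psi(t))^{-\theta-1}.\tag{5.2}$$

The left side is a power series in $t$ with nonnegative coefficients. Its radius of convergence is one, because $Y$ has essential supremum one. By Pringsheim's theorem it is singular at $t=1$. Since $\psi$ is analytic there, we must have $\psi(1)=1$.

Multiply (5.2) by $(1-t)^{\theta+1}$ and let $t\uparrow1$. Bounded convergence gives

$$\Pr(c^tx=1)=\psi'(1)^{-\theta}>0.\tag{5.3}$$

(iii) By (ii), $\Phi=1$ on $\Sigma$. Consequently, if $x'\in(0,1)^n$ and $\Phi(x')<1$, then $\sigma(x')<1$. Otherwise $x'/\sigma(x')$ would be a point of $\Sigma$ lying below $x'$.

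Now let $x\in\Sigma$, and let $\gamma\in K$ satisfy $\gamma^tx=1$. Taking $x'=x+\varepsilon d$ with small $\varepsilon>0$, we see that $\nabla\Phi(x)^td<0$ implies $\gamma^td<0$. So $\gamma$ is a positive multiple of $\nabla\Phi(x)$, namely

$$\gamma=\gamma(x)=\frac{\nabla\Phi(x)}{x^t\nabla\Phi(x)}.$$

By (5.3), $\gamma(x)$ is an atom of $c$.

If $\gamma(x)=\gamma(x')$ for distinct $x,x'\in\Sigma$, then $\nabla\Phi(x)^t(x'-x)=0$. Strict convexity then gives $\Phi(x')>\Phi(x)$, which is false. So $c$ has uncountably many atoms. This contradiction proves (5.1).

(iv) Taking expectations in (5.1) gives $\sum_k\mu_k/\bar c_k\le1$, and (b) excludes equality. Conversely, suppose $\alpha=\sum_k\mu_k/\bar c_k<1$. Apply Remark 3.1 with $w_k=\mu_k/(\alpha\bar c_k)$. The resulting vector has means $\mu_k$ and satisfies $c_k\le\bar c_k$. Its maxima are exactly $\bar c_k$, since $v_k$ is singular at $-1/\bar c_k$. □

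For example, if two bounded coefficients each have a mean of at least half their maximum, no dependence structure makes them additive for $u_\theta$.

Our last result shows that the rigidity of Theorem 4.1 fails for every $\theta>0$. It also gives additive vectors for some utilities outside the HARA class.

**Theorem 5.2.** *Let $u$ be analytic at $0$, with $(-1)^{m-1}u^{(m)}(0)>0$ for $1\le m\le n$. Suppose that for some $\theta>0$ and some integrable $W\ge0$,*

$$Eu(tW)=-(1+t)^{-\theta}\qquad(t\ge0).$$

*Put $\beta=\min(1,\theta/n)$. For all small $\varepsilon>0$ there is a vector satisfying (a) and (b) which is additive for $u$, with*

$$v_k(x)=\varepsilon\,\frac{(1+x)^{\beta/2}-1}{(1+x)^{\beta/2}+1}.\tag{5.4}$$

**Proof:** (i) Let $q(z)=2/(1+\sqrt{1+z})$. This function is bounded and analytic off $(-\infty,-1]$, and vanishes at infinity. At $z=-1/a$, with $a=\cos^2\varphi$ and $0<\varphi<\pi/2$, its boundary value from above is $2e^{-i\varphi}\cos\varphi$. Cauchy's formula therefore gives, for $j\ge1$,

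$$q(z)^j=\int_0^1\frac{\rho_j(da)}{1+az},\qquad\rho_j(da)=\frac{(2\cos\varphi)^j\sin j\varphi}{\pi a}\,da.$$

Here $\rho_1$ is a probability measure, and $|\rho_j|\le j2^{j-1}\rho_1$. The same representation holds for $j=0$ with $\rho_0=\delta_0$.

(ii) Put $U=-u$ and $\kappa_m=(-1)^mU^{(m)}(n\varepsilon)$. For small $\varepsilon$ and $z\ge0$, Taylor expansion at $n\varepsilon$ gives

$$U\Big(\varepsilon\sum_k(1-q(z_k))\Big)=\int\prod_k(1+a_kz_k)^{-1}\,\Pi(da),\tag{5.5}$$

where

$$\Pi=\sum_{j_1,\dots,j_n\ge0}\frac{\kappa_{|j|}\,\varepsilon^{|j|}}{j_1!\cdots j_n!}\ \rho_{j_1}\otimes\dots\otimes\rho_{j_n},\qquad|j|=\sum_kj_k.$$

By Cauchy's estimates this series converges in total variation.

Group its terms by the set $I=\{k:j_k\ge1\}$, and let $m=|I|$. Each group has a density with respect to the product of $\rho_1$ in the coordinates of $I$ and $\delta_0$ in the others. That density is at least

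$$\varepsilon^m\Big(\kappa_m-\sum_{l\ge1}|\kappa_{m+l}|\frac{(2m\varepsilon)^l}{l!}\Big).$$

As $\varepsilon\to0$, the bracket tends to $(-1)^mU^{(m)}(0)$, which is positive. So for small $\varepsilon$ the measure $\Pi$ is positive, with an atom at the origin. Its mass is $U(0)=1$.

(iii) For $a\in[0,1]$ there is a random variable $M_a\in[0,1]$, with $M_0=0$, such that

$$E(1+xM_a)^{-\beta}=\big(1+a((1+x)^\beta-1)\big)^{-1}.$$

If $\beta=1$, take $M_a=a$. If $\beta<1$, take the $PD(\beta,\beta)$-weighted mean of independent Bernoulli$(a)$ variables and apply (3.2).

Draw $a$ from $\Pi$ and, given $a$, draw independent variables $M_k$ with the laws of $M_{a_k}$. Independently, take $W$ and a Dirichlet vector $D$ with parameters $(\theta-n\beta,\beta,\dots,\beta)$, where $D_0=0$ if $\theta=n\beta$. Put $c_k=WD_kM_k$.

By the hypothesis on $W$, then (3.1), and then (5.5) with $z_k=(1+x_k)^\beta-1$,

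$$EU(c^tx)=E\Big(1+\sum_kD_kM_kx_k\Big)^{-\theta}=E\prod_k(1+M_kx_k)^{-\beta}=U\Big(\sum_kv_k(x_k)\Big),$$

with $v_k$ as in (5.4). This is (2.1).

Finally, $c$ is integrable and has an atom at the origin. A constant $\xi^tc$ would therefore be zero, and the strict concavity of (5.4) excludes this, as in Theorem 3.1. □

**Remark 5.1.** With $W=1$, Theorem 5.2 applies to $u(t)=-(1+t)^{-\theta}$ for every $\theta>0$ and gives bounded vectors. They are not of the form (3.3), because (5.4) is bounded while (3.4) is not. With $W$ a gamma$(2)$ variable and $\theta=1$, the theorem applies to $u(t)=-(1-e^{-t})/t$, which is not HARA. In all these cases $V$ is concave, being a sum of concave functions.
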